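# Two Sequential Network Evaluations Are Necessary and Sufficient for Optimal Transport Flow Matching in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) maps are a natural goal for flow matching, since their trajectories are straight and can be sampled in one step. The standard objective that recovers them from unpaired data contains an inner optimization. Many recent methods replace it by minibatch couplings, Hamilton–Jacobi residuals or consistency penalties. We determine how far such replacements can go, by considering arbitrary minibatch losses with black-box access to a convex potential and counting their rounds of sequential evaluations.

For a time-dependent potential in dimension $d$, one round is not enough. For every one-round loss of subexponential size, there is a well-conditioned problem on which it cannot distinguish the OT solution from a model that is no better than a constant map, even after averaging $e^{\Omega(d)}$ minibatches. This remains true if the loss may also simulate the model forward from source samples. A version of the one-round bound, with inverse-polynomial error, holds for the standard Gaussian source.

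Two rounds are enough. One backward Euler step gives a loss that is exact for every coupling and bounds the OT dual gap with a universal constant. In contrast, a time-independent potential of condition number $\kappa$ needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds for relative error $\varepsilon$, which matches an accelerated inner solver when $\varepsilon\le1/\kappa$.

## 1 Introduction

Optimal transport (OT) selects a canonical map between two probability distributions. For the quadratic cost this map is the gradient of a convex potential. Learning it from unpaired samples is a basic task in generative modeling and distribution translation.

**Semi-dual methods** minimize a functional of the potential and its convex conjugate [MTOL20, Amo23]. Its excess value controls the map error with dimension-free constants [HR21], so it can be used to compare candidate potentials [VV22]. The price is a convex optimization problem for each target sample.

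**Flow matching (FM)** is attractive because its loss is simulation-free: the network is evaluated at points computed directly from the data [LCB+23]. Minibatch couplings [PBD+23, TFM+24] and velocity consistency [YZZ+24] keep this property and encourage straighter paths. **Optimal flow matching (OFM)** recovers OT exactly from any coupling, but it brings back an inner problem [KMGK24], as do recent implicit solvers [PGOF26].

**Consistent optimal transport flow matching (COFM)**, due to Song, Wang and Sun [SWS25], removes the inner problem by learning a time-dependent convex potential. It adds to the FM loss either a Hamilton–Jacobi (HJ) residual or a consistency penalty along generated trajectories. Its analysis of map recovery assumes that the HJ equation holds exactly, or that the training pairs are already optimally coupled. Other HJ-based objectives are known to identify OT when their value is exactly zero [PLZO25, ZHYL26].

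These results leave open whether a loss of this kind can recognize the OT solution in high dimension from a feasible amount of data. They also do not show what the time-dependent potential gains over a static one. We answer both questions for all black-box losses at once. The relevant resource is the number of *rounds* in which a loss evaluates the network.

Our contributions are the following.

- **One round fails.** Every simulation-free loss needs exponentially many samples or evaluations to reject a certain model with at least 100% unexplained variance. The bound also covers forward simulation, and hence both COFM objectives with any weights. We prove a separate bound for the standard Gaussian source.
- **Static potentials need the inner loop.** Any loss for a single convex potential needs essentially as many rounds as accelerated gradient descent takes to compute the conjugate.
- **Two rounds suffice for a time-dependent potential.** Checking consistency backward from the training point gives an exact, dimension-free objective with one pair of samples and two evaluations.

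Section 2 reviews the background and earlier work. Section 3 defines the setting and states the theorems, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Preliminaries and related work

### 2.1 Optimal transport and Hamilton–Jacobi background

We refer to [Vil09] for general facts. Let $\mu_0,\mu_1$ be probability measures on $\mathbb R^d$ with finite second moments. For a convex function $\Phi$ with conjugate $\bar\Phi$, the *dual gap* is
$$
\operatorname{gap}(\Phi)=\int\Phi\,d\mu_0+\int\bar\Phi\,d\mu_1-\max_{\pi\in\Pi(\mu_0,\mu_1)}\mathbb E_\pi\langle X_0,X_1\rangle\ \ge 0 .
$$
It vanishes at a Brenier potential. Let $T$ be the OT map. If $\nabla\Phi$ is $L$-Lipschitz, then $\Phi(x)+\bar\Phi(y)-\langle x,y\rangle\ge|y-\nabla\Phi(x)|^2/(2L)$. Integrating against the optimal plan gives
$$
\|\nabla\Phi-T\|_{L^2(\mu_0)}^2\le 2L\operatorname{gap}(\Phi).\tag{1}
$$
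We measure the error of a map $S$ by its unexplained variance,
$$
\operatorname{UVP}(S)=\|S-T\|^2_{L^2(\mu_0)}/\operatorname{Var}(\mu_1).
$$
The constant map $\mathbb EX_1$ has $\operatorname{UVP}=1$, that is, 100%.

Call $\Phi$ *regular* if it is smooth and $aI\preceq\nabla^2\Phi\preceq bI$ for some $0<a\le1\le b$. Then $S_t^\Phi=(1-t)\mathrm{Id}+t\nabla\Phi$ is a diffeomorphism for $t\in[0,1]$. We call $z=(S_t^\Phi)^{-1}x$ the *foot* of $(t,x)$. The Hopf–Lax formula
$$
\psi^\Phi(t,x)=\min_z\Big\{\Phi(z)-\frac{|z|^2}2+\frac{|x-z|^2}{2t}\Big\}\tag{2}
$$
has its minimum at the foot. It defines the smooth solution of $\partial_t\psi+\frac12|\nabla\psi|^2=0$ with initial value $\Phi-\frac12|\cdot|^2$, and $\nabla\psi^\Phi(t,x)=\nabla\Phi(z)-z$.

Following [SWS25], we associate with any $\psi$ the rescaled potential
$$
\Psi_t(x)=\tfrac12|x|^2+(1-t)\psi(t,x).
$$
For $\psi=\psi^\Phi$ we have $\nabla\Psi_t\circ S_t^\Phi=\nabla\Phi$. Hence $\nabla^2\Psi_t=H((1-t)I+tH)^{-1}$ with $H=\nabla^2\Phi(z)$, and $aI\preceq\nabla^2\Psi_t\preceq bI$.

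### 2.2 Flow matching and optimal flow matching

Draw $(X_0,X_1)$ from a coupling $\pi$, and draw $t$ independently and uniformly from $(0,1)$. Put $X_t=(1-t)X_0+tX_1$ and $V=X_1-X_0$. FM regresses a velocity $v_t(X_t)$ on $V$.

OFM restricts the velocity to the straight field of a differentiable convex function $\Phi:\mathbb R^d\to\mathbb R$:
$$
u_t^\Phi(x)=\nabla\Phi(z)-z,\qquad z=(S_t^\Phi)^{-1}x .
$$
Computing $z$ is its inner problem. Write $\ell_{\rm OFM}(\Phi)=|u_t^\Phi(X_t)-V|^2$.

**Proposition 2.1** ([KMGK24]). *For all $x_0,x_1$, with $x_t=(1-t)x_0+tx_1$,*
$$
\int_0^1|u_t^\Phi(x_t)-(x_1-x_0)|^2dt=2\big[\Phi(x_0)+\bar\Phi(x_1)-\langle x_0,x_1\rangle\big].
$$

Indeed, with $\tau=t/(1-t)$, the foot minimizes $\Phi(z)-\langle x_1,z\rangle+|z-x_0|^2/(2\tau)$. The minimum has $\tau$-derivative $-|z-x_0|^2/(2\tau^2)$, while the integrand equals $|z-x_0|^2/t^2$. Consequently
$$
\mathbb E\,\ell_{\rm OFM}(\Phi)=\Delta(\pi)+2\operatorname{gap}(\Phi),\qquad
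\Delta(\pi):=\mathbb E_\pi|V|^2-\min_{\pi'}\mathbb E_{\pi'}|V|^2.\tag{3}
$$

### 2.3 Earlier lower bounds

Limitations have been studied for particular constructions, including rectified flows [HCD25], minibatch plans [BDN26] and straight interpolations of independent endpoints [TSM26]. Minimax bounds [HR21, Bal26] and sample-size obstructions for distribution distances [AGL+17] concern problems that are statistically hard. Theorems 3.1 and 3.3 below apply to every loss with a given number of rounds, on problems where a loss with more rounds succeeds with a number of samples independent of $d$.

Hiding information in random directions is a standard tool in parallel convex optimization [Nem94, DG20]. Our static construction adapts Nesterov's chain [Nes04], with the flat regions used in [WS16]. Those lower bounds concern finding a minimizer. A loss need not solve any inner problem, and it also receives source samples, so a separate argument is required.

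## 3 Method and main results

### 3.1 Problem setup and learning objective

A *model* is a function $\psi$ on $[0,1]\times\mathbb R^d$ such that every $\Psi_t$ is convex. Its velocity is $\nabla\psi$ and its one-step map is $\nabla\Psi_0$. All models in our lower bounds are smooth. A *query* at $(t,x)$ returns the value of $\psi$ and its partial derivatives of all orders at that point.

**Definition 3.1.** A *loss with budget $N$ and $R$ rounds* is a measurable procedure of the following form.

1. It receives a *batch*: $N$ independent samples from each of $\mu_0$ and $\mu_1$, and an independent random seed.
2. It makes at most $N$ queries in $R$ rounds. The queries of a round may depend on the batch and on the answers from earlier rounds.
3. It returns a real number $\ell(\psi)$.

There is no restriction on running time, and no boundedness, convexity or integrability assumption. We distinguish three types of loss.

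**Simulation-free losses** have $R=1$, so no network output is fed back as an input. Examples include FM with any interpolant and any minibatch coupling, PDE residuals of any order at points computed from the batch, kernel or Sinkhorn discrepancies between one-step samples and data, and the Monge gap [UC23]. Weighted sums of these are again simulation-free.

**Forward-simulating losses** make one round of queries as above. In addition, they may run the sampler from their source samples, by Euler steps of any sizes or by the exact ODE, and query every point visited. The residual objective of COFM is simulation-free, and its pushforward objective is forward-simulating.

**Static losses** score a single convex function, as OFM does. A query at $x$ returns its value and all its derivatives at $x$.

A minimal requirement is that a loss should prefer the exact solution to a clearly wrong model. An *instance* consists of a source $\mu_0$, a regular potential $\Phi$, the target $\mu_1=(\nabla\Phi)_\#\mu_0$, and a *decoy* model $\tilde\psi$. Let $D_1,D_2,\dots$ be the values of $\ell(\tilde\psi)-\ell(\psi^\Phi)$ on independent batches. In the static case the decoy is a function $\tilde\Phi$, and we use $\ell(\tilde\Phi)-\ell(\Phi)$. Define
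$$
\operatorname{Adv}_m=\mathbb P(D_1+\dots+D_m>0)-\mathbb P(D_1+\dots+D_m<0).
$$
Choosing the model with the smaller average loss, with ties broken by a coin, is correct with probability $(1+\operatorname{Adv}_m)/2$.

A *small family* is a list of at most $\exp(CNd\log d)$ instances, fixed before the loss is chosen. Throughout, $c$ and $C$ denote positive absolute constants, and $d$ is sufficiently large.

### 3.2 One round is not enough

**Theorem 3.1** (Failure of simulation-free and forward-simulating losses). *For every $N\le e^{cd}$ there is a small family with the following properties.*

1. *Both marginals have densities supported in a ball of radius $C$. The true model and the decoy satisfy $\frac12I\preceq\nabla^2\Psi_t\preceq CI$ everywhere.*
2. *The one-step map of the decoy has $\operatorname{UVP}\ge1$. Its trajectories from the support of $\mu_0$ are straight, and it solves the HJ equation near them.*
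3. *For every forward-simulating loss with budget $N$, all but a fraction $e^{-cd}$ of the instances satisfy*
$$
|\operatorname{Adv}_m|\le m\,e^{-cd}\qquad\text{for all }m\ge1 .
$$

Theorem 3.1 shows that no choice of penalty weight, interpolant or minibatch coupling gives these losses a general guarantee that is polynomial in $d$. The decoy also passes the usual structural checks: it is strongly convex, and its one-step and multi-step samples coincide.

In the construction, mass travels along exponentially many thin tubes. A source sample reveals the beginning of one tube, and a target sample reveals the end of another. The decoy solves a wrong transport problem at early times and imitates the right one near the targets. The transition lies where the batch cannot locate it.

The source in Theorem 3.1 is known only through samples. The next result treats the usual generative setting.

**Theorem 3.2** (Standard Gaussian source). *For every $N\le e^{cd}$ there is a small family with $\mu_0=\mathcal N(0,I_d)$ in which both models satisfy $\frac45I\preceq\nabla^2\Psi_t\preceq\frac65I$ and the decoy has $\operatorname{UVP}\ge d^{-C}$. If the instance is drawn uniformly from this family, then for every simulation-free loss with budget $N$ the laws of $D_1$ and $-D_1$ are within $e^{-cd}$ in total variation. In particular:*

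1. *If $|\ell|\le1$, some instance has $\mathbb E\ell(\tilde\psi)\le\mathbb E\ell(\psi^\Phi)+2e^{-cd}$.*
2. *For any $\ell$ and any $m$ with $mN\le e^{cd}$, some instance in the family for budget $mN$ has $\operatorname{Adv}_m\le e^{-cd}$.*

With a Gaussian source, the inverse map can be scored in one round by its likelihood [HCTC21]. Such a term is allowed here. The decoy of Theorem 3.2 has the correct inverse map $y\mapsto y-\nabla\psi(1,y)$, and no simulation-free term transfers this correctness to the forward map.

### 3.3 Static potentials need an inner loop

**Theorem 3.3** (Round complexity of static losses). *Let $\kappa\ge C$ and $0<\varepsilon\le c$. Consider true and candidate potentials with Hessians between $I$ and $\kappa I$.*

1. *There is $\gamma=\gamma(\kappa,\varepsilon)>0$ such that, for $d\ge d_0(\kappa,\varepsilon)$ and $N\le e^{\gamma d}$, some small family has the following property. Every decoy has $\operatorname{UVP}\ge\varepsilon$. For every static loss with budget $N$ and*
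$$
R\le c\sqrt\kappa\log(1/\varepsilon)
$$
*rounds, all but a fraction $e^{-\gamma d}$ of the instances satisfy $|\operatorname{Adv}_m|\le me^{-\gamma d}$ for all $m$.*
2. *There is a static loss with one pair of samples and $C\sqrt\kappa\log(\kappa/\varepsilon)$ sequential queries whose expectation, at every candidate with $\operatorname{UVP}\ge\varepsilon$, exceeds its expectation at the truth by at least $\varepsilon\operatorname{Var}(\mu_1)/(4\kappa)$.*

Part 2 is the usual semi-dual loss with an accelerated inner solver. Part 1 shows that its number of rounds is optimal up to a constant when $\varepsilon\le1/\kappa$. The cost of the inner loop therefore cannot be removed by redesigning a static loss, even with exponentially many parallel evaluations.

### 3.4 Pullback consistency and connection to optimal transport

Fix $a\ge0$. Consider models, differentiable in $x$, for which $\Psi_0$ is $a$-strongly convex. The case $a=0$ is plain convexity. Starting at the training point, take one Euler step backward to time zero and compare velocities:
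$$
v=\nabla\psi(t,X_t),\qquad r=\nabla\psi(0,X_t-tv)-v .
$$
Define the *pullback loss*
$$
\ell_{\rm pb}(\psi)=\Big(|v-V|+\frac{2|r|}{1-t+at}\Big)^2 .\tag{4}
$$
It uses one pair and two sequential queries. The backward point also appears in the implicit HJ formula of [PLZO25], and cycle consistency [KEA+21] is a related static device. The particular combination (4) majorizes the OFM loss on every sample.

**Theorem 3.4** (Two rounds suffice). *For all marginals with finite second moments and every coupling $\pi$,*
$$
\mathbb E\,\ell_{\rm pb}(\psi)\ \ge\ \Delta(\pi)+2\operatorname{gap}(\Psi_0)+3\,\mathbb E\big|\nabla\psi(t,X_t)-u_t^{\Psi_0}(X_t)\big|^2,
$$
*with equality when $\nabla\psi=u^{\Psi_0}$. For $a=0$, the infimum of the left side is $\Delta(\pi)$. If $T$ exists and $\nabla\Psi_0$ is $L$-Lipschitz, then*
$$
\|\nabla\Psi_0-T\|^2_{L^2(\mu_0)}\le L\big(\mathbb E\,\ell_{\rm pb}(\psi)-\Delta(\pi)\big).
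$$

Theorem 3.4 requires neither optimal pairs nor an exact HJ solution. Together with Theorem 3.3, it proves a benefit of time-dependent potentials: they reduce the number of rounds from order $\sqrt\kappa\log(1/\varepsilon)$ to two.

**Corollary 3.5** (Finite samples). *Let $\mathcal H$ be a finite class of such models that contains the true model $\psi^\Phi$. Suppose that for each member, $\nabla\Psi_0$ is $L$-Lipschitz and $\ell_{\rm OFM}(\Psi_0)-\ell_{\rm OFM}(\Phi)$ is $\sigma$-sub-Gaussian about its mean. With probability at least $1-\alpha$, every minimizer over $\mathcal H$ of the average of (4) on $m$ independent draws satisfies*
$$
\|\nabla\hat\Psi_0-T\|^2_{L^2(\mu_0)}\le L\sigma\sqrt{2\log(|\mathcal H|/\alpha)/m}.
$$

In Theorem 3.1 we have $L,\sigma=O(1)$, and the squared error of the decoy is a positive constant. Thus (4) rejects the decoy with $O(1)$ independent pairs, while every forward-simulating loss needs $e^{\Omega(d)}$ batches. It also learns over the whole family, to any fixed accuracy, from $O(Nd\log d)$ pairs. In Theorem 3.2 we have $\sigma=O(\sqrt d)$, so polynomially many pairs reject the decoy.

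## 4 Conclusion

We determined how much sequential computation a loss needs to recognize an OT map from unpaired samples in high dimension. A time-dependent convex potential needs exactly two rounds, and forward simulation cannot replace the second. A static potential needs a full inner optimization.

The lower bounds are worst-case and black-box. We do not claim that the hard potentials are small input convex networks, and a one-round loss may work on a restricted model class. The constants are not optimized, so the results do not contradict experiments in moderate dimension. Theorem 3.4 concerns the objective: it does not show that a given network can represent the HJ solution, or that gradient descent will find it.

Two questions remain open. Can the error in Theorem 3.2 be made a constant if the Hessian bounds are dropped? Does the lower bound of Theorem 3.3 hold for a Gaussian source?

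## Appendix A. Proofs of Theorems

### A.1 Common tools

**Lemma A.1** (Locality). *Let $\Phi,\Phi'$ be regular. If they agree near $z$, then $\psi^\Phi=\psi^{\Phi'}$ near $(t,S_t^\Phi z)$. If they agree outside a closed set $E$, then $S_t^\Phi(E)=S_t^{\Phi'}(E)$, and $\psi^\Phi=\psi^{\Phi'}$ outside the closed tube $\{(t,S_t^\Phi z):t\in[0,1],\ z\in E\}$.*

*Proof.* The value (2) depends only on $\Phi$ and its gradient at the foot, and $(t,z)\mapsto(t,S^\Phi_tz)$ is a homeomorphism. Two bijections that agree outside $E$ map $E$ to the same set. ∎

**Lemma A.2** (Symmetry). *Draw a random instance and then three independent batches. Suppose that the laws of $(D_1,D_2,D_3)$ and $(-D_1,D_2,D_3)$ are within $\eta$ in total variation. Then, with probability at least $1-16\eta^{1/4}$, the instance satisfies $|\operatorname{Adv}_m|\le m\eta^{1/4}$ for all $m$.*

*Proof.* Fix the instance. Let $\nu,\nu'$ be the laws of $D_1,-D_1$, with distribution functions $F,F'$. Put $k=\sup|F-F'|$.

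Suppose $F(s_0)-F'(s_0)=b>0$. The interval $\{s\le s_0:F(s)\ge F(s_0)-b/2\}$ has $\nu$-mass at least $b/2$, and $F-F'\ge b/2$ on it. The opposite sign is treated with $\nu'$. Hence
$$
k^3\le8\int(F-F')^2\,d(\nu+\nu').
$$
Put $g_s(x)=\mathbf 1_{x\le s}-\mathbf 1_{-x\le s}$. Averaging over the instance gives
$$
\mathbb Ek^3\le8\sum_\pm\mathbb E\big[g_{\pm D_3}(D_1)\,g_{\pm D_3}(D_2)\big]\le16\eta,
$$
because each product is odd in $D_1$ and bounded by one.

The Kolmogorov distance is subadditive under convolution, so $|\operatorname{Adv}_m|\le mk$. Markov's inequality completes the proof. ∎

We will verify such symmetries using a measure-preserving involution $\iota$ and a good event $\mathcal G$. If $\iota$ produces the required sign change on $\mathcal G\cap\iota^{-1}\mathcal G$, the total variation distance is at most $2\mathbb P(\mathcal G^c)$.

**Keys.** Each construction assigns uniform bit strings, called keys, to exponentially many cells. Cell names and keys have $O(d\log d)$ bits. We will check that drawing the batches in our experiments and evaluating both models reads at most $12N$ keys.

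Take the keys from the values of a random polynomial of degree less than $12N$ over a binary field of size $2^{O(d\log d)}$. Any $12N$ values are independent and uniform [WC81]. Even an adaptive experiment therefore has the same law as with fully independent keys. The polynomials index the small family, and we carry out the analysis with independent keys.

**Sign vectors and centers.** A *sign vector* has independent uniform entries $\pm n^{-1/2}$ on a fixed block of $n$ coordinates, and is zero elsewhere. For a sign vector $u$ and a fixed $z$, Hoeffding's inequality gives
$$
\mathbb P(\langle z,u\rangle>\theta|z|)\le e^{-n\theta^2/2}.\tag{5}
$$
By (5) and a union bound, for every $M>0$, each coordinate subspace of dimension at least $d/2$ contains $e^{\Omega(d)}$ *centers* of norm $5M$ with mutual distances at least $5M$.

**Cutoffs.** Fix a smooth radial function $\beta$ with values in $[0,1]$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. It can be chosen with $|\nabla\beta|,\|\nabla^2\beta\|\le C$ in every dimension. Fix also a smooth $\zeta:[0,1]\to[0,1]$, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Write $B_r$ for the closed ball of radius $r$ about the origin.

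### A.2 Proof of Theorem 3.1

**Step 1: the transport problem.** Let $n=\lfloor d/4\rfloor$ and write $x=(p,w)\in\mathbb R^{d-2n}\times\mathbb R^{2n}$. Choose centers $o$ in the $p$-space. The key of a center consists of

- sign vectors $u_0,u_1$ on two disjoint blocks of $p$,
- sign vectors $e_+,e_-$ on the two blocks of $w$,
- a sign $s$.

The function $g_{y,r}(z)=\langle y,z\rangle\beta(z/r)$ has Hessian norm at most $C|y|/r$. With $r=1/20$, set
$$
F^0(x)=\tfrac12|x|^2+\sum_og_{u_1-u_0,M}(x-o),\qquad
F^\pm(x)=F^0(x)+\sum_og_{\delta e_{\pm s},r}(x-o-u_0).
$$
Each summand uses the key of its own center, and different centers contribute disjoint supports. Choose absolute constants $M\ge2$ large and $\delta\le r$ small, so that all three Hessians lie between $\frac34I$ and $\frac54I$.

Let $A(p,w)=(p,\Lambda w)$, where $\Lambda\ge1$ is a large absolute constant chosen last. Put $\Phi^\bullet=F^\bullet\circ A$ and $\psi^\bullet=\psi^{\Phi^\bullet}$ for $\bullet\in\{0,+,-\}$. The true potential is $\Phi^+$.

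Let $o$ be a uniform center and let $W$ be uniform on $B_\rho$, with $\rho=\delta/20$. The source is the law of $X$, where
$$
X=o+u_0+A^{-1}W,\qquad \nabla\Phi^\pm(X)=o+u_1+\Lambda\delta e_{\pm s}+AW.\tag{6}
$$
The squared distance between the two images is $2\Lambda^2\delta^2$. For large $\Lambda$,
$$
\operatorname{Var}(\mu_1)\le(5M+2)^2+(1.05\,\Lambda\delta)^2\le2\Lambda^2\delta^2 .
$$
Thus $\operatorname{UVP}(\nabla\Phi^-)\ge1$.

**Step 2: the tubes.** Apply Lemma A.1 to $\frac12|Ax|^2$ with and without the terms of one center $o$. If the foot of $(t,p,w)$ lies in $o+A^{-1}B_{2M}$, then $|p-o|\le2M$. A query therefore reads only the key of the center within $2M$ of $p$, if there is one. Each sample also reads one key.

The three potentials agree outside the sets $E_o=o+u_0+A^{-1}B_{2r}$. On $E_o$ we have $\nabla\Phi^0(o+u_0+A^{-1}z)=o+u_1+Az$. Hence $\psi^+=\psi^-=\psi^0$ outside tubes $\mathcal T_o$, on which
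$$
|p-o-(1-t)u_0-tu_1|\le1/10.\tag{7}
$$

**Step 3: the decoy.** Where $|p-o|<2M$, define
$$
\tilde\psi=(1-\omega)\psi^-+\omega\psi^+,\qquad
\omega(t,x)=\zeta(t)\Big[1-\beta\Big(\frac{w-t\Lambda\delta e_{-s}}{2\Lambda\rho}\Big)\Big].
$$
Elsewhere put $\tilde\psi=\psi^0$. This function is smooth by (7), and its one-step map is $\nabla\Phi^-$.

Along $S_t^{\Phi^-}X$, formula (6) gives $|w-t\Lambda\delta e_{-s}|\le\Lambda\rho$. So $\tilde\psi=\psi^-$ near this line. The exact flow and every Euler scheme started at $X$ follow the line, which proves part 2.

It remains to check convexity when $t\ge1/3$. By (2),
$$
|\psi^+-\psi^-|\le\sup|\Phi^+-\Phi^-|\le1 .
$$
On $\mathcal T_o$ both feet lie in $E_o$, which has diameter at most $4r$. The velocity at $(t,x)$ with foot $z$ is $(x-z)/t$, so $|\nabla\psi^+-\nabla\psi^-|\le12r\le1$.

The first two spatial derivatives of $\omega$ are $O(1/(\Lambda\rho))$. For large $\Lambda$, the Hessian of $\tilde\Psi_t$ is therefore within $1/4$ of $(1-\omega)\nabla^2\Psi_t^-+\omega\nabla^2\Psi_t^+$. The latter lies between $\frac34I$ and $\frac54\Lambda^2I$. This proves part 1.

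**Step 4: what one batch can query.** Condition on the centers of its samples, and call them source centers and target centers. By (6), the batch does not involve $u_0$ at a non-source center, or $u_1$ at a non-target center. Given the signs $s$, it does not involve $e_{-s}$ at any center.

Consider a first-round query $(t,p,w)$ with $|p-o|\le2M$.

- If it lies in $\mathcal T_o$ and $t\le2/3$, then $\langle p-o,u_0\rangle>|p-o|/10$, by (7).
- If it lies in $\mathcal T_o$ and $t\ge1/3$, then $\langle p-o,u_1\rangle>|p-o|/10$.
- If $t\ge2/3$ and $|w-t\Lambda\delta e_{-s}|\le4\Lambda\rho$, then $\langle w,e_{-s}\rangle>|w|/10$.

By (5), except with probability $3Ne^{-n/200}$, every first-round query in a tube is of one of two kinds. Either its center is a source center and $t<1/3$, or its center is a target center, $t>2/3$ and $\omega=1$ near the query.

The answers for the true model and the decoy then come from the following functions.

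| Location of the query | True model | Decoy |
|---|---|---|
| Tube of a source center, or the model's own trajectory | $\psi^+$ | $\psi^-$ |
| Tube of a target center | $\psi^+$ | $\psi^+$ |
| Outside the tubes | $\psi^0$ | $\psi^0$ |

**Step 5: symmetry.** Take three batches. Let $\mathcal G$ be the event that their $6N$ centers are distinct and that the conclusion of Step 4 holds for each batch. Then $\mathbb P(\mathcal G^c)\le CN^2e^{-cd}$.

Let $\iota$ flip $s$ at the source centers of the first batch, keeping the sampled centers, the noises $W$ and the seeds fixed. This preserves the probability measure. On $\mathcal G$ it changes no sample. It exchanges the two models' answers in the first batch, and changes no answer in the other two.

Thus $\iota$ sends $(D_1,D_2,D_3)$ to $(-D_1,D_2,D_3)$. Lemma A.2 gives part 3 after decreasing $c$. ∎

### A.3 Proof of Theorem 3.2

The construction has three layers. The first shifts a fine grid by a hidden vector, so that a loss cannot find the same grid cell at two distant times. The second moves typical trajectories into a region that is hard to query at intermediate times. The third carries the signs that distinguish the two models.

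**Step 1: the potentials.** Let $n=\lfloor d/3\rfloor$ and write $x=(a,b,w)$, with three blocks of size $n$. The perturbations do not depend on the remaining coordinates. We choose $\lambda_1,\lambda_2,\lambda_3$, in this order, as sufficiently high integer powers of $1/n$.

For $\sigma\in\{\pm1\}^n$, let
$$
Q_\sigma=\{(a,b):n^{-2}\le\sigma_ja_j\le n,\ |b_j|\le n\text{ for all }j\}.
$$
Let $\chi_\sigma$ be a product of one-dimensional cutoffs that equals one near $Q_\sigma$ and is supported where $n^{-2}/2\le\sigma_ja_j\le2n$ and $|b_j|\le2n$. The orthant $\sigma$ has a key $h_\sigma\in\{\pm1\}^n$.

Divide $Q_\sigma$ into cells $Q_k$ using the grid of side $\lambda_1/4$ in $b$. Choose product cutoffs $\chi_k,\chi'_k$ with values in $[0,1]$, supported in the interior of $Q_k$, with $\chi_k=1$ near the support of $\chi_k'$. Margins of order $\lambda_1n^{-2}$ ensure that some $\chi_k'$ equals one on a set of Gaussian measure at least $1/2$. The first two derivatives of all these cutoffs are polynomially bounded in $n$.

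The key of cell $k$ consists of a sign $s_k$ and angles $\theta_1,\dots,\theta_n\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. Put
$$
U_k(w)=\sum_j\cos(w_j/\lambda_2-\theta_j).
$$
Fix a smooth $\varphi$ supported in $[-\frac1{250},\frac1{250}]$, with $\varphi(u)=u$ for $|u|\le\frac1{500}$. Define
$$
f_1=\lambda_1\sum_\sigma\chi_\sigma\langle h_\sigma,b\rangle,\qquad
f_2=\frac{\lambda_2^2}{10}\sum_k\chi_kU_k,\qquad
f_3=\lambda_3\sum_ks_k\chi'_k\,\varphi(U_k/n).
$$
Let $\Phi^0=\frac12|x|^2+f_1+f_2$ and $\Phi^\pm=\Phi^0\pm f_3$.

Every first or second derivative of $f_i$ is bounded by $\lambda_i$ times a power of $n$ fixed by the earlier choices, with one exception. The $ww$-block of $\nabla^2f_2$ is diagonal, with entries in $[-\frac1{10},\frac1{10}]$. We can therefore arrange that $|\nabla\Phi^\bullet(x)-x|\le n^{-3}$, and that $\nabla^2\Phi^\bullet-I$ is within $n^{-3}$ of this diagonal block. The same bounds hold when any summands are deleted.

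The true potential is $\Phi^+$, and the decoy is
$$
\tilde\psi=(1-\zeta(t))\psi^-+\zeta(t)\psi^+ .
$$
Both satisfy the stated Hessian bounds.

Where $\chi'_k=1$ and $|U_k|<n/500$, we have
$$
|\nabla_w(\Phi^+-\Phi^-)|^2=\frac{4\lambda_3^2}{\lambda_2^2n^2}\sum_j\sin^2(w_j/\lambda_2-\theta_j).
$$
For Gaussian $w$, the cosines have mean $o(1)$ and the squared sines have mean $\frac12+o(1)$. By independence, $|U_k|<n/500$ and the last sum exceeds $n/4$ with probability $1-o(1)$. Since $\operatorname{Var}(\mu_1)\le2d$, the decoy has $\operatorname{UVP}\ge d^{-C}$.

**Step 2: labels and the target density.** Give $(t,a,b,w)$ the *label*
$$
\big(\sigma,\ \lfloor4(b-t\lambda_1h_\sigma)/\lambda_1\rfloor\big),\qquad\sigma=\operatorname{sign}a .
$$
A label names at most one cell.

Displacements are at most $n^{-3}$ and vanish near the hyperplanes $a_j=0$, so they preserve orthants. Now apply Lemma A.1 to $\frac12|x|^2+f_1$, with and without the terms of cell $k$. Points whose foot lies over the support of $\chi_k$ lie over its translate by $t\lambda_1h_\sigma$ in $b$, so they have label $k$. The answer to a query thus depends only on $h_\sigma$ and on the key of its label.

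Let $\phi_d$ be the standard Gaussian density. The target density is
$$
p(y)=\phi_d(z)/\det\nabla^2\Phi^+(z),
$$
where $z$ is the foot of $(1,y)$. It depends only on the two keys associated with $(1,y)$. For all keys,
$$
p(y)\le\bar p(y):=2(10/9)^n\phi_d(y)e^{|y|/n^3},\qquad \int\bar p\le C(10/9)^n.\tag{8}
$$
Each target sample and each query reads at most two keys.

**Step 3: no label appears at two distant times.** Consider one batch, with target samples $Y_1,\dots,Y_N$. Their orthants are distinct except with probability $N^22^{-n}$.

We claim that any guess $(\hat\sigma,\hat h)$ computed from the batch satisfies
$$
\mathbb P(\text{the orthants are distinct and }\hat h=h_{\hat\sigma})\le2^{-n}\Big(1+N\int\bar p\Big).\tag{9}
$$
Fix the source samples and the seed, which are independent of the keys. The probability is the integral of
$$
\mathbb E_{\rm keys}\Big[\mathbf 1_{\hat h=h_{\hat\sigma}}\prod_ip(y_i)\Big]
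$$
over tuples in distinct orthants. This expectation factors over orthants. If no $y_i$ lies in $\hat\sigma$, it equals $2^{-n}\prod_i\mathbb Ep(y_i)$. If $y_i$ does, it is at most $2^{-n}\bar p(y_i)\prod_{j\ne i}\mathbb Ep(y_j)$. Integrating proves (9).

Now list the queries together with the points $(1,Y_i)$. If two of them have the same label and times $t'\ge t+1/3$, then
$$
\|b'-b-(t'-t)\lambda_1h_\sigma\|_\infty<\lambda_1/4 .
$$
This forces $h_\sigma=\operatorname{sign}(b'-b)$, so the pair yields a correct guess. By (8), (9) and a union bound, such a pair exists with probability at most $CN^3(5/9)^n$.

**Step 4: intermediate queries miss the signs.** Condition on the batch and on all $h_\sigma$. The likelihood $\prod_ip(Y_i)$ involves only the cells labelled by the points $(1,Y_i)$. All other cell keys remain independent and uniform. Call those cells *fresh*. Outside the exceptional event of Step 3, every cell labelled by a query with $t\le2/3$ is fresh.

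Consider a query $(t,a,b,w)$ with $t\in[\frac13,\frac23]$ and fresh label $k$. By Lemma A.1, both models agree with $\psi^0$ near it, unless its $\Phi^0$-foot lies over the support of $\chi'_k$ and has $w$-component $z$ with $|U_k(z)|\le n/250$.

In that case, put $u_j=z_j/\lambda_2-\theta_j$, $u'_j=w_j/\lambda_2-\theta_j$ and $\alpha=t/10$. Then $u'_j=u_j-\alpha\sin u_j$, so
$$
\cos u_j'\ge\cos u_j+\alpha(1-\alpha/2)\sin^2u_j,\qquad|\sin u'_j|\le(1+\alpha)|\sin u_j| .
$$
Since $\alpha\in[\frac1{30},\frac1{15}]$, it follows that
$$
-\frac n{250}\le U_k(z)\le\sum_j\Big(\cos u_j'-\frac1{60}\sin^2u_j'\Big).
$$
For the fixed query, the summands on the right are independent and bounded, and each has mean $-1/120$. By Hoeffding's inequality, this event has probability at most $e^{-cn}$.

**Step 5: symmetry.** Keep the batch and all $h_\sigma$ fixed. Flip $s_k$ in every fresh cell labelled by a query with $t<1/3$. By Step 4, this preserves the joint law of the batch and the keys.

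Outside the exceptional events, the flip exchanges the early answers, which come from $(\psi^+,\psi^-)$. It preserves the intermediate answers, which come from $(\psi^0,\psi^0)$. It also preserves the late answers, which come from $(\psi^+,\psi^+)$, because early and late labels differ. Hence it negates $D_1$, and the total variation distance is at most $CN^3e^{-cd}$.

Decreasing $c$ gives the stated bound. Part 1 follows by averaging over instances. Part 2 follows in the same way, since a sum over $m$ batches is a simulation-free loss with budget $mN$. ∎

### A.4 Proof of Theorem 3.3

**Step 1: a chain in each cell.** Let $K\ge2$ be an integer, to be chosen of order $\sqrt\kappa$. We may assume $R=\lfloor\frac K8\log(1/\varepsilon)\rfloor$. Set
$$
q=1-1/K,\qquad J=R+K,\qquad n=\lfloor(d-1)/J\rfloor .
$$
A key consists of a sign $s$ and sign vectors $v_1,\dots,v_J$ on disjoint blocks. Let $e$ be a coordinate vector outside these blocks. Put
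$$
\xi_0=1,\qquad\xi_j=\langle v_j,z\rangle,\qquad h_j=q^{j-1}/K,\qquad\tau_j=\sum_{i=j}^Jq^i\le Kq^j .
$$
Fix a smooth convex $\varphi$ that vanishes on $(-\infty,\frac14]$ and has slope one on $[\frac12,\infty)$. Define
$$
P(z)=\sum_{j=1}^J\tau_jh_j\,\varphi\Big(\frac{\xi_{j-1}-\xi_j}{h_j}\Big),\qquad z^*=\sum_{j=1}^Jq^jv_j .
$$
We have $\tau_j/h_j\le K^2$ and $\sum_jq^{2j}\le K$. Therefore
$$
0\le P(0)\le K,\qquad|\nabla P|\le2K^{3/2},\qquad0\preceq\nabla^2P\preceq CK^2I .
$$
At $z^*$, every argument of $\varphi$ equals one. Since $\tau_j-\tau_{j+1}=q^j$, with $\tau_{J+1}=0$, we get $\nabla P=-z^*$ on $z^*+B_{h_J/4}$.

**Step 2: the two potentials.** Let $r=\sqrt K\,q^R/10$ and $g(u)=\sqrt{1+u^2}$. Set
$$
H^\pm(z)=r^2g\Big(\frac{K\langle e,z\rangle}r\pm s\delta\,\beta\Big(\frac{z-z^*}r\Big)\Big).
$$
Its Hessian is $g''\,(Ke\pm s\delta\nabla\beta)^{\otimes2}\pm s\delta g'\nabla^2\beta$. For a small absolute $\delta$, this lies between $-\frac14I$ and $CK^2I$. Moreover $H^\pm(0)\le2K$ and $|\nabla H^\pm|\le CK^{3/2}$.

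Take centers $o$ with $M=C_0K^{3/2}$, and define
$$
\Phi^\pm(x)=|x|^2+2\sum_o\beta\Big(\frac{x-o}M\Big)(P+H^\pm)(x-o).
$$
In the Hessian of a summand, the terms containing derivatives of the outer cutoff have norm at most $CK^{3/2}/M$. This is at most $1/4$ for a large absolute $C_0$. Hence $I\preceq\nabla^2\Phi^\pm\preceq C_1K^2I$. Choose $K=\lfloor\sqrt{\kappa/C_1}\rfloor$.

The truth is $\Phi^+$ and the decoy is $\Phi^-$. The source is $X=o+z^*+W$, where $o$ is a uniform center and $W$ is uniform on the ball of radius $\min(h_J/4,r/K)$. Then
$$
\nabla\Phi^\pm(X)=2\Big[o+W+Kr\,g'\Big(\frac{K\langle e,W\rangle}r\pm s\delta\Big)e\Big].\tag{10}
$$
The two images are at distance at least $cKr$, and $\operatorname{Var}(\mu_1)\le CK^3$. Thus, for $\varepsilon$ below an absolute constant,
$$
\operatorname{UVP}(\nabla\Phi^-)\ge cq^{2R}\ge ce^{-4R/K}\ge c\sqrt\varepsilon\ge\varepsilon .
$$
Each sample and each query reads at most one key.

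**Step 3: a round reveals at most one link.** Fix one of the two potentials and condition on the centers of one batch. By (10), the batch is independent of the vectors $v_j$ at all non-source centers.

Consider a modified run of the loss. A round-$i$ query within $2M$ of a non-source center is answered using only the first $i$ terms of $P$, and with $\delta=0$. In this run, the round-$i$ queries are independent of $v_i,\dots,v_J$ at those centers.

Let $\theta=h_J/10$. By (5), except with probability $2NJ\exp(-n\theta^2/(8M^2))$, every such query $o+z$ satisfies
$$
|\xi_j|\le\theta\qquad\text{for all }j\ge i .
$$
The terms of $P$ with $j>i$ then vanish near $z$. Since $\theta\le q^J/10$ and $q^K\ge1/4$, the last $K$ chain coordinates give
$$
|z-z^*|\ge0.9\sqrt K\,q^J>2r .
$$
So the bump in $H^\pm$ also vanishes near $z$. By induction on the rounds, the modified run coincides with the real one. In particular, no answer at a non-source center depends on its sign $s$.

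**Step 4: symmetry.** Take three batches. Let $\mathcal G$ be the event that all sampled centers are distinct and that the conclusion of Step 3 holds in all six runs. Then $\mathbb P(\mathcal G^c)\le CN^2Je^{-\gamma'd}$ for some $\gamma'=\gamma'(\kappa,\varepsilon)>0$.

Flip $s$ at the source centers of the first batch. On $\mathcal G$ the samples are unchanged. By induction on the rounds, the two runs of the first batch are exchanged and the other runs are unchanged. Lemma A.2 proves part 1.

**Step 5: the upper bound.** For a candidate $\Phi'$ and independent $X\sim\mu_0$, $Y\sim\mu_1$, put
$$
F=\Phi'-\langle Y,\cdot\rangle,\qquad G(\Phi')=F(X)-\min F .
$$
Run accelerated gradient descent on $F$ from $X$. After $j$ steps, its iterate $Z$ satisfies $F(Z)-\min F\le2e^{-j/\sqrt\kappa}G(\Phi')$ [Nes04, Section 2.2].

Choose $j$ so that the factor is at most $\vartheta=\varepsilon/(8\kappa)$, and return $\ell=F(X)-F(Z)$. Then $(1-\vartheta)G\le\ell\le G$.

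For the true potential $\Phi$, we have $\mathbb EG(\Phi')-\mathbb EG(\Phi)=\operatorname{gap}(\Phi')$. If $X'$ is an independent copy of $X$, strong convexity gives
$$
\mathbb EG(\Phi)=\tfrac12\mathbb E\langle X-X',T(X)-T(X')\rangle\le\operatorname{Var}(\mu_1).
$$
When $\operatorname{UVP}(\nabla\Phi')\ge\varepsilon$, inequality (1) now yields
$$
\mathbb E\ell(\Phi')-\mathbb E\ell(\Phi)\ge(1-\vartheta)\operatorname{gap}(\Phi')-\vartheta\operatorname{Var}(\mu_1)\ge\frac{\varepsilon\operatorname{Var}(\mu_1)}{4\kappa}.
$$
This proves part 2. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

Write $u=u_t^{\Psi_0}(X_t)$. The true foot is $z=X_t-tu$, and the predicted foot is $z'=X_t-tv$. By definition,
$$
\nabla\Psi_0(z)=X_t+(1-t)u,\qquad\nabla\Psi_0(z')=X_t+(1-t)v+r .
$$
The $a$-strong convexity of $\Psi_0$ gives
$$
\big\langle(1-t)(v-u)+r,\,-t(v-u)\big\rangle\ge at^2|v-u|^2 .
$$
Hence $|v-u|\le b$, where $b=|r|/(1-t+at)$. It follows that
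$$
\ell_{\rm pb}(\psi)\ge(|v-V|+b)^2+3b^2\ge\ell_{\rm OFM}(\Psi_0)+3|v-u|^2.\tag{11}
$$
If $v=u$, then $r=0$ and equality holds. Taking expectations and using (3) proves the first claim of Theorem 3.4. The map estimate follows from (1).

For the infimum, let $\Phi_\lambda$ be the Moreau envelope of a Brenier potential $\Phi$. It is finite, convex and differentiable. It satisfies $\Phi_\lambda\le\Phi$ and has conjugate $\bar\Phi+\frac\lambda2|\cdot|^2$. Put $\Psi_0=\Phi_\lambda+\frac\lambda2|\cdot|^2$, so that
$$
\operatorname{gap}(\Psi_0)\le\tfrac\lambda2\,\mathbb E\big(|X_0|^2+|X_1|^2\big).
$$
Formula (2) applied to $\Psi_0$ gives a model with velocity $u^{\Psi_0}$. Letting $\lambda\to0$ shows that the infimum is $\Delta(\pi)$.

For Corollary 3.5, put $Z_\psi=\ell_{\rm OFM}(\Psi_0)-\ell_{\rm OFM}(\Phi)$, so that $\mathbb EZ_\psi=2\operatorname{gap}(\Psi_0)$. By (11) and its equality case, the sample mean of $Z_{\hat\psi}$ is nonpositive. A union bound shows that, with probability at least $1-\alpha$,
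$$
2\operatorname{gap}(\hat\Psi_0)\le\sigma\sqrt{2\log(|\mathcal H|/\alpha)/m}.
$$
Now apply (1).

Finally, we check the values of $\sigma$ quoted after the corollary. In Section A.2 the samples are bounded and $\nabla\Phi^\pm(x)=A^2x+O(1)$, uniformly over the family. The feet and velocities are therefore bounded, and $|Z_\psi|\le C$. In Section A.3 all the straight velocities have norm at most one, so $|Z_\psi|\le4|V|+4$ and $\sigma=O(\sqrt d)$. ∎
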